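# Slow State Learning Makes Distributed Fictitious Play Reach a Pure Nash Equilibrium in Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents repeatedly play a potential game whose payoffs depend on an unknown state. In distributed fictitious play, each agent best responds to its belief on the state and to histograms of past play relayed by its neighbors. The histograms are known to approach equilibrium, but the actions may be miscoordinated forever. We show that convergence of the actions depends on how fast the state is learned, and that slow learning helps. Suppose the agents form Bayesian beliefs from private Gaussian signals, with errors of order $t^{-\beta}$, and that the state affects their choice between best responses. If $\beta<1/2$, the actions almost surely become a fixed pure Nash equilibrium in finite time. This holds on every strongly connected network and in every potential game without payoff ties, with no inertia, smoothing or regularity of the mixed equilibria. If $\beta>1/2$, there is such a game in which, with positive probability, no equilibrium is ever played. We apply the result to the beauty contest and target covering games.

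## I. Introduction

A team of agents acts repeatedly in an environment whose state is unknown. Each agent learns about the state from private signals, learns about past play from its neighbors, and best responds to both. This is the distributed fictitious play of Eksin and Ribeiro [1]. They showed that in potential games the empirical frequencies of play approach the set of Nash equilibria if the state beliefs converge at rate $O(\log t/t)$.

The team's payoff, however, depends on its actions, and frequencies can converge while the agents miscoordinate in every round [2]. In their target covering example, Eksin and Ribeiro seek a pure equilibrium, note that it is not guaranteed, and observe one in simulation. We ask when the actions themselves converge.

Convergence of frequencies in potential games is due to Monderer and Shapley [3]. It survives vanishing errors of any rate [4], [5]. Guarantees on the actions have mostly come from changing the algorithm, usually by adding inertia [6]–[8]. Without inertia, Berger [9] proved convergence to a pure equilibrium for two players who update in turn in a nondegenerate ordinal potential game. The closest results for many players concern other dynamics. Swenson, Murray and Kar [10] showed that continuous-time best-response dynamics converge to a pure equilibrium from almost every initial condition, provided all equilibria are regular. Swenson and Poor [11] showed that smooth fictitious play approaches a neighborhood of a pure equilibrium in almost all two-action potential games. The classical theory of escape from unstable points [12] does not apply here, since best responses are discontinuous and belief errors are strongly correlated over time.

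We leave the algorithm unchanged and let the state beliefs be Bayesian (Section II). When their errors decay more slowly than $t^{-1/2}\log^3t$, the actions lock into a strict equilibrium in finite time in every potential game without ties (Section III, Theorem 1). The mixed equilibria may be degenerate and may form continua. When the errors decay faster than $t^{-1/2}(\log t)^{-1/2}$, the conclusion fails (Section IV, Theorem 2). The exponent $1/2$ is therefore sharp. We then check the hypotheses in the two games of [1] (Section V).

The proof of Theorem 1 has two parts. First, the last round of play can almost always be recovered from the new action counts and the current beliefs. The dynamics therefore destroy little entropy, whereas holding an agent near indifference would destroy a great deal. This part follows the entropy method for diffusions, which goes back to Nash [13]. That random-walk perturbations make near-indifference rare is known against an oblivious opponent [14], but here the opponents react. Second, agents who are rarely near indifference cannot keep alternating among actions without raising the potential more than is possible. This part uses Yomdin's quantitative Sard theorem [15] to obtain a chain rule related to those of [16], [17].

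**Notation:** $\triangle(\mathcal A)$ is the set of distributions on $\mathcal A$, and $\Psi(b)$ is the unit vector of action $b$. For a profile $a$, $\Psi(a)=(\Psi(a_i))_i$. The subscript $-i$ omits agent $i$. Norms are Euclidean.

## II. Multi-agent systems that learn the state

Agents $i\in\{1,\dots,n\}$ choose actions in $\mathcal A=\{1,\dots,m\}$. Their payoffs $u_i(a,\vartheta)$ depend on a state $\vartheta\in\mathbb R^d$, have bounded continuous second derivatives in $\vartheta$, and extend multilinearly to mixed profiles $\sigma\in\triangle^n(\mathcal A)$. The true state $\theta$ is fixed. The game $\Gamma$ with payoffs $u_i(\cdot,\theta)$ has a potential $u$:
$$u_i(b,a_{-i},\theta)-u_i(a,\theta)=u(b,a_{-i})-u(a).$$
An equilibrium of $\Gamma$ is *strict* if every agent has a unique best response to it. Strict equilibria are pure.

At the start of round $t$, agent $i$ observes $\theta+p_t^{-1/2}\xi_{it}$, where the $\xi_{it}$ are independent standard Gaussian vectors. Its prior is Gaussian, with any mean and with covariance $I/P_0$. Its posterior $\mu_{it}$ then has mean $\hat\theta_{it}$ and covariance $e_t^2I$, where
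$$P_t=P_0+\sum_{s\le t}p_s,\qquad e_t=P_t^{-1/2},\qquad W_{it}:=P_t(\hat\theta_{it}-\theta)=W_{i0}+\sum_{s\le t}\sqrt{p_s}\,\xi_{is}.\tag{1}$$
We assume that $p_t$ is regularly varying of index $2\beta-1$ for some $\beta>0$, as is $t^{2\beta-1}$ times any power of $\log t$. Then $P_t\sim tp_t/(2\beta)$, and the error scale is $e_t=t^{-\beta+o(1)}$.

We say that $\Gamma$ has *no ties* if $u_i(b,a_{-i},\theta)\ne u_i(a,\theta)$ whenever $b\ne a_i$. A weaker condition will be enough. Call an equilibrium $\sigma$ *flat* if its support contains a pure profile $a$ with the following property: for each agent, the best responses to $\sigma$ have equal payoffs at every point of the segment from $\sigma$ to $\Psi(a)$. Call $\Gamma$ *untied* if every flat equilibrium is strict.

**Remark 1.** A game with no ties is untied, because at the endpoint $a$ every best response to $\sigma$ must tie with $a_i$. A regular game is untied as well, because a flat equilibrium that is not pure is not isolated. Untied games need not be regular. The game $u=a_1a_2a_3$ with $a_i=\pm1$ has no ties, yet it has three segments of equilibria that meet where the Hessian of $u$ vanishes.

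## III. Distributed fictitious play with slow state learning

We use the histogram sharing algorithm of [1]. For $t\ge2$, the action counts and empirical frequencies are
$$X_{it}=\sum_{s<t}\Psi(a_{is}),\qquad f_{it}=\frac{X_{it}}{t-1}.$$
Agent $i$ has neighbors $\mathcal N_i$ and keeps an estimate $\nu^i_{jt}\in\triangle(\mathcal A)$ of $f_{jt}$ for each $j\neq i$:
$$\nu^i_{jt}=f_{jt}\ \ (j\in\mathcal N_i),\qquad \nu^i_{j,t+1}=\sum_{k\in\mathcal N_i}w^i_{jk}\nu^k_{jt}\ \ (j\notin\mathcal N_i).\tag{2}$$
The weights are positive and sum to one over $k$. In each round $t\ge 2$ the agents simultaneously play
$$a_{it}\in\arg\max_{b\in\mathcal A}\int u_i(b,\nu^i_{-it},\vartheta)\,d\mu_{it}(\vartheta).\tag{3}$$
The first actions and initial estimates are arbitrary. Ties in (3) may be broken by any rule that does not anticipate future signals.

### A. Convergence

**Assumption 1.** The network is strongly connected.

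**Assumption 2.** If $b\ne b'$ are both best responses of agent $i$ to some $\sigma_{-i}$ in $\Gamma$, then $\nabla_\vartheta u_i(b,\sigma_{-i},\theta)\neq\nabla_\vartheta u_i(b',\sigma_{-i},\theta)$.

**Assumption 3.** The state is learned slowly: $\sqrt t\,e_t/\log^3t\to\infty$.

Assumption 2 says that the state matters to an indifferent agent. It can hold with a scalar state, however many actions there are. Assumption 3 holds whenever $\beta<1/2$.

**Theorem 1.** *Let agents follow (2)–(3) in a potential game $\Gamma$, under Assumptions 1–3.*

*(i) If $\Gamma$ is untied, and in particular if it has no ties, then almost surely there are a strict Nash equilibrium $a^*$ and a finite time $t^*$ such that $a_t=a^*$ for all $t\ge t^*$.*

*(ii) For every $\Gamma$, $u(f_t)$ converges almost surely to the potential $u^\infty$ of a Nash equilibrium, and*
$$\lim_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\Pr\big(u(a_t)\ne u^\infty\big)}{t}=0 .$$

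*Proof:* See Appendix B. ∎

Part (i) needs some condition on ties, since a game may have no strict equilibrium. Part (ii) needs none. It says that the profile actually played attains the equilibrium value in almost all rounds, where rounds are weighted by the step size $1/t$ of the algorithm.

Assumption 3 compensates for simultaneous moves and communication delays. Without these, much faster learning is allowed, including identically distributed signals.

**Corollary 1.** *Suppose that agents move in turn within each round, so that $\nu^i_{jt}=f_{j,t+1}$ for $j<i$ and $\nu^i_{jt}=f_{jt}$ for $j>i$. Under Assumption 2, the conclusions of Theorem 1 hold for every $\beta\in(0,1)$.*

*Proof:* See Appendix C. ∎

**Remark 2.** Agents with identically distributed Gaussian signals can meet Assumption 3 by adding private Gaussian noise of variance $\log^7t$ to each signal. Their estimation error grows only by a polylogarithmic factor.

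## IV. Distributed fictitious play with fast state learning

We now construct a game in which miscoordination repairs itself against small changes in beliefs. There are two agents and a scalar state. An action is either a starting action $o$ or a triple $a=(\chi,k,l)$. We call $\chi=\pm1$ the clock, $k\in\{0,\dots,4\}$ the request, and $l\in\{0,\dots,3\}$ the reply. With indices starting at zero, put
$$z(a)=100\chi+z'_k+z''_l,\qquad z'=(0,1,2,-1,-3),\qquad z''=(0,10,20,-40),$$
$$v(a)=\chi/2+v'_k+v''_l,\qquad v'=(0,0,-1,-4,-1),\qquad v''=(0,-1,-1,-1),$$
$$\big(B(k,l)\big)=\begin{pmatrix}0&0&0&0\\0&2&0&-4\\0&4&9&-17\\0&6&-55&43\\0&-14&46&-18\end{pmatrix}.$$
Let $\epsilon=10^{-3}$. For two triples define
$$A(a_1,a_2)=-\chi_1\chi_2+B(k_1,l_2)+B(k_2,l_1)-\epsilon z(a_1)\mathbf 1\{l_2=3\}-\epsilon z(a_2)\mathbf 1\{l_1=3\}.$$
Set $A(a,o)=A(o,a)=v(a)-10$, $A(o,o)=-20$ and $z(o)=0$. Both agents receive
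$$A(a_1,a_2)+\vartheta\big(z(a_1)+z(a_2)\big).\tag{4}$$

### A. Nonconvergence

**Theorem 2.** *For every $\theta\in(0,10^{-6})$, the game (4) has no ties and satisfies Assumption 2. Let the agents observe each other, start at $(o,o)$ and follow (3). If $e_t\sqrt{t\log t}\to0$, and in particular if $\beta>1/2$, then with positive probability each agent has, in every round, a deviation that gains more than $1$.*

*The same happens with probability one if the agents know $\theta$. It also happens with probability one if they estimate $\theta$ by averaging past signals that take values in $(0,2\theta)$.*

*Proof:* See Appendix D. ∎

A known state satisfies the hypothesis of [1], so that hypothesis does not give convergence of the actions. The last statement shows that identically distributed signals, which give the rate $t^{-1/2}$, are not always enough either.

## V. Examples

### A. Beauty contest game

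Actions are distinct real numbers, and for some $\lambda\in(0,1)$,
$$u_i=-\lambda(a_i-\vartheta)^2-(1-\lambda)\Big(a_i-\frac1{n-1}\sum_{j\ne i}a_j\Big)^2.$$
The payoff difference between actions $b$ and $b'$ is affine in $\vartheta$ with slope $2\lambda(b-b')\neq0$. Assumption 2 therefore holds, and there are no ties except at finitely many states. At every other state, Theorem 1(i) applies under Assumptions 1 and 3.

### B. Target covering game

There are $n$ robots with a common starting point, and $n$ targets at unknown positions $\theta_k$. A robot earns $h(\theta_k)>0$ if it alone chooses target $k$, and zero otherwise. Suppose that $h$ has bounded continuous second derivatives, that $\nabla h(\theta_k)\ne0$, and that the values $h(\theta_k)$ are distinct.

The other $n-1$ robots always leave a target free. Every best response thus has positive payoff and is free with positive probability. This gives Assumption 2.

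Colliding robots can have ties, but the game is untied. Let $\sigma$ be flat with profile $a$, and let $n_k$ be the number of robots at target $k$ under $a$. At $(1-s)\Psi(a)+s\sigma$, the payoff to robot $i$ of a best response $k$ to $\sigma$ is a nonzero polynomial in $s$. Its order at $s=0$ is the number of other robots at $k$.

Suppose some robot $i$ has a best response $k\ne a_i$, and choose one with $n_{a_i}$ minimal. Flatness gives $n_k=n_{a_i}-1$. A robot $j$ with $a_j=k$ would have $\sigma_j(k)<1$, because $k$ pays robot $i$ a positive amount. It would then have a best response other than $a_j$, contradicting minimality. So $n_k=0$ and $n_{a_i}=1$, and flatness at $s=0$ gives $h(\theta_k)=h(\theta_{a_i})$, a contradiction.

Under Assumptions 1 and 3, the robots therefore settle in finite time on an assignment that covers every target.

## VI. Conclusion

The errors that agents make while learning the state can turn convergence of frequencies into convergence of actions. For simultaneous play with Gaussian signals, the threshold is the rate $t^{-1/2}$, up to logarithmic factors. We have not decided the window between Theorems 1 and 2, which contains Gaussian signals of constant precision. We also give no bound on $t^*$, and the equilibrium reached need not maximize the potential.

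## Appendix A. Definitions and intermediate results

Constants $C$ may change from line to line, and estimates in $t$ are for all sufficiently large $t$. For a standard Gaussian vector $\xi$, define
$$U^t_i(b,\sigma,\vartheta)=\mathbb E\,u_i(b,\sigma_{-i},\vartheta+e_t\xi).$$
Rule (3) maximizes $U^t_i(\cdot,\nu^i_t,\hat\theta_{it})$. Bounded second derivatives give
$$|U^t_i-u_i|\le Ce_t^2,\qquad\|\nabla_\vartheta U_i^t-\nabla_\vartheta u_i\|\le Ce_t,\qquad |U^s_i-U^t_i|\le C|e_s^2-e_t^2|.\tag{5}$$
For bounded $\vartheta$, $U_i^t$ is Lipschitz in $(\sigma,\vartheta)$, uniformly in $t$.

The *margin* of a payoff vector is its largest entry minus its second largest. Let $M_{it}$ be the margin of $U^t_i(\cdot,f_t,\hat\theta_{it})$, and let $M_t=\min_iM_{it}$. Define the regrets and the equilibrium gap by
$$R_{ib}(\sigma)=\max_{b'}u(b',\sigma_{-i})-u(b,\sigma_{-i}),\qquad G(\sigma)=\sum_{i,b}\sigma_{ib}R_{ib}(\sigma).$$
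The equilibria are the zeros of $G$.

**Lemma 1.** *Under Assumption 1 there are $\kappa\in(0,1)$ and deterministic distributions $\pi_{ij}$ with $\pi_{ij}(\ell)\le C\kappa^\ell$ such that, for $0\le L\le t-2$,*
$$\nu^i_{jt}=\sum_{\ell=0}^L\pi_{ij}(\ell)f_{j,t-\ell}+O(\kappa^L).$$
*In particular, $\|\nu^i_{jt}-f_{jt}\|\le C/t$.*

*Proof:* Fix $j$. Consider the Markov chain that moves from $i$ to $k$ with probability $w^i_{jk}$ and stops at any agent that observes $j$. By strong connectivity its stopping time has a geometric tail. Let $\pi_{ij}$ be the law of that time and iterate (2). The last claim follows from $\|f_{j,t-\ell}-f_{jt}\|\le2\ell/(t-1)$. ∎

Call a Borel set *$\varepsilon$-thin* if, for some direction, it meets every line in that direction in length at most $\varepsilon$.

**Lemma 2.** *Under Assumption 2 there is $r>0$ such that, for all $i$, $\sigma$, large $t$ and $0<\varepsilon\le r$, the set*
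$$\{\vartheta:\|\vartheta-\theta\|\le r,\ U^t_i(\cdot,\sigma,\vartheta)\text{ has margin at most }\varepsilon\}$$
*is covered by $m^2$ sets that are $C\varepsilon$-thin.*

*Proof:* By compactness there is $r_1>0$ with the following property. If $b\neq b'$ both have regret at most $r_1$ at $\sigma$, then the gradient at $\theta$ of their payoff difference has norm at least $r_1$. For small $r$ and large $t$, the two best actions at any point of the displayed set form such a pair. By (5), the derivative of $U_i^t(b,\sigma,\cdot)-U_i^t(b',\sigma,\cdot)$ in the direction of that gradient is at least $r_1/2$ on the ball. The part of the ball where this difference lies in $[-\varepsilon,\varepsilon]$ is therefore $4\varepsilon/r_1$-thin. ∎

Let $\mathcal B_t$ be the event that $\|\hat\theta_{it}-\theta\|\le r$ for all $i$. By (1), $\Pr(\mathcal B_t^c)$ decays faster than any power of $t$, and $\hat\theta_{it}\to\theta$ almost surely.

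**Lemma 3.** *Let $(Y_1,\dots,Y_n)\in\mathbb R^{nd}$ have a smooth, positive, bounded density $\rho$ with Fisher information $J=\int\|\nabla\rho\|^2/\rho<\infty$. Let $E_i\subset\mathbb R^d$ be $\varepsilon_i$-thin. For $i\ne j$ and every integer $q\ge2$,*
$$\Pr(Y_i\in E_i)\le\varepsilon_i\sqrt J,\qquad \Pr(Y_i\in E_i,\ Y_j\in E_j)\le(q^2\varepsilon_i\varepsilon_jJ)^{1-1/q}.$$

*Proof:* On almost every line in the thin direction, $\sup\rho\le\int|\rho'|$. Integrate over the lines and use $\int\|\nabla\rho\|\le\sqrt J$. This gives the first bound.

For the second, restrict $\rho$ to a plane parallel to the two thin directions, which are orthogonal. The event has area at most $\varepsilon_i\varepsilon_j$ in that plane. Let $J'$ be the integral of $\|\nabla\rho\|^2/\rho$ over the plane. Apply Gagliardo's inequality $\int\phi^2\le(\int\|\nabla\phi\|)^2$ to $\phi=\rho^{k/2}$, followed by Cauchy–Schwarz. This gives $\int\rho^k\le k^2J'\int\rho^{k-1}$ for $k\ge2$, so $\int\rho^q\le(q^2J')^{q-1}\int\rho$. By Hölder's inequality, the mass of the event in the plane is at most
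$$(q^2\varepsilon_i\varepsilon_jJ')^{1-1/q}\Big(\int\rho\Big)^{1/q}.$$
Integrate over the planes and apply Hölder's inequality again. ∎

The next inequality is of Łojasiewicz type.

**Lemma 4.** *For $c\in\mathbb R$ and $\alpha\in(0,1)$, we have $G(\sigma)\ge\alpha(c-u(\sigma))$ whenever $c-u(\sigma)$ is positive and sufficiently small.*

*Proof:* Otherwise the semialgebraic set $\{\sigma:u<c,\ G<\alpha(c-u)\}$ has a limit point with $u=c$. The curve selection lemma [18] gives an analytic curve $\sigma(s)$ that starts at this point and lies in the set for small $s>0$. The function $D(s)=c-u(\sigma(s))$ vanishes at zero to some finite order $k\ge1$. Since $\sum_b\sigma'_{ib}=0$,
$$(k+o(1))D=sD'=\sum_{i,b}R_{ib}\,s\sigma'_{ib}.$$
If $\sigma_{ib}$ vanishes to order at most $k$, its term is at most $(k+o(1))R_{ib}\sigma_{ib}$. Every other term is $o(D)$. The right side is thus at most $(k+o(1))G+o(D)\le(\alpha k+o(1))D$, a contradiction. ∎

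**Lemma 5** (Yomdin [15]). *Let $Q$ be a real polynomial, and let $\varepsilon>0$. The values of $Q$ at the points of a ball of radius $\varrho$ where $\|\nabla Q\|\le\varepsilon$ can be covered by $N$ intervals of length $\varepsilon\varrho$. The number $N$ depends only on the degree and the number of variables.*

## Appendix B. Proof of Theorem 1

We first bound the information that the counts carry about the current beliefs. Put $\delta_t=\sqrt{p_t}/P_t$, which is of order $e_t/\sqrt t$, and let
$$Y_t=W_t/\sqrt{p_t}=\big((\hat\theta_{it}-\theta)/\delta_t\big)_i.$$
The noise $\xi_t$ is independent of $(X_t,W_{t-1})$. Given $X_t$, the law of $Y_t$ is therefore a convolution with a standard Gaussian. Let $J_t\le nd$ be its Fisher information, averaged over $X_t$.

**Lemma 6.** *Under Assumptions 1–3, $\sum_{t\le T}J_t\le C\log T$.*

*Proof:* Write $H$ for entropy and $\mathsf h$ for differential entropy, and set
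$$S_t=H(X_t)+\mathsf h(W_t\mid X_t)=\mathsf h(W_t)+H(X_t\mid W_t).$$
The counts take at most $t^{nm}$ values and $W_t$ is Gaussian, so $S_t$ is finite and at most $C\log t$.

By de Bruijn's identity, entropy grows along the heat flow at half the Fisher information, and the latter decreases along the flow [19]. Hence
$$\mathsf h(W_{t+1}\mid X_{t+1})\ge\mathsf h(W_t\mid X_{t+1})+J_{t+1}/2.$$
Also $X_t=X_{t+1}-\Psi(a_t)$, so $H(X_t\mid W_t)\le H(X_{t+1}\mid W_t)+H(a_t\mid X_{t+1},W_t)$. Together these give
$$S_{t+1}-S_t\ge\tfrac12J_{t+1}-H(a_t\mid X_{t+1},W_t).\tag{6}$$

To bound the last term, we guess $a_t$ from $(X_{t+1},W_t)$. Assumption 3 says that $t\delta_t/\log^3t\to\infty$. Let $L=\lceil4\log t/\log(1/\kappa)\rceil$. Let $\mathcal E_t$ be the event that $\mathcal B_s$ holds and $\|\hat\theta_{is}-\hat\theta_{it}\|\le C\delta_t\log t$ for all $i$ and all $s\in[t-L,t]$. In the identity
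$$\hat\theta_{is}-\hat\theta_{it}=\frac{W_{is}-W_{it}}{P_s}+\Big(\frac{P_t}{P_s}-1\Big)(\hat\theta_{it}-\theta),\tag{7}$$
the first term is centered Gaussian with variance $O(L\delta_t^2)$, and the second is $O(L/t)$ on $\mathcal B_t$. So $\Pr(\mathcal E_t^c)\le t^{-3}$ for a suitable $C$.

Let $b_{it}$ and $M'_{it}$ be a maximizer and the margin of $U^t_i(\cdot,f_{t+1},\hat\theta_{it})$. Both are functions of $(X_{t+1},W_t)$. By Lemma 1 and (5), there is $C_1$ such that on $\mathcal E_t$ this payoff vector is

- within $C_1/t$ of the one that agent $i$ maximized in round $t$, and
- within $C_1\delta_t\log t$ of the ones it maximized in rounds $t-L,\dots,t$.

Let $\mathcal C_t$ be the event that $M'_{it}\le2C_1/t$ and $M'_{jt}\le2C_1\delta_t\log t$ for some $i\ne j$.

Outside $\mathcal C_t$, guess $b_{jt}$ for every agent with $M'_{jt}>2C_1/t$. These guesses are correct on $\mathcal E_t$, and at most one agent $i$ remains. If one does, every $j\ne i$ has $M'_{jt}>2C_1\delta_t\log t$. On $\mathcal E_t$, each such $j$ played $b_{jt}$ in all of rounds $t-L,\dots,t$. This determines $f_{j,t-L},\dots,f_{jt}$, so Lemma 1 reconstructs $\nu^i_{-it}$ up to $O(t^{-4})$. For agent $i$, guess a best response to the reconstruction.

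On $\mathcal E_t\setminus\mathcal C_t$, the guess fails only if some agent's margin in (3) is $O(t^{-4})$. Given the past, $\nu^i_t$ is fixed and $\hat\theta_{it}$ is Gaussian with covariance $\delta_t^2I$. By Lemma 2, this failure has probability $O(t^{-4}/\delta_t)=O(t^{-3})$. Since $\mathcal C_t$ is determined by $(X_{t+1},W_t)$, Fano's inequality gives
$$H(a_t\mid X_{t+1},W_t)\le C\Pr(\mathcal C_t)+Ct^{-2}.$$

On $\mathcal B_t$ we have $|M'_{it}-M_{it}|\le C/t$. Condition on $X_t$ and apply Lemma 2. The event $\mathcal C_t\cap\mathcal B_t$ is covered by boundedly many events $\{Y_{it}\in E_i,\ Y_{jt}\in E_j\}$, where $E_i$ is $C/(t\delta_t)$-thin and $E_j$ is $(C\log t)$-thin. Apply Lemma 3 with $q=\lceil\log t\rceil$, for which $x^{1-1/q}\le C(x+t^{-2})$ for all $x\ge0$. Averaging over $X_t$ yields
$$H(a_t\mid X_{t+1},W_t)\le C\frac{\log^3t}{t\delta_t}J_t+Ct^{-2}\le\tfrac14J_t+Ct^{-2}.$$
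Substitute this into (6) and sum over $t$. ∎

Lemmas 2 and 3 also give $\Pr(M_t\le\varepsilon e_t,\ \mathcal B_t)\le C\varepsilon\sqrt{tJ_t}$ for $0<\varepsilon\le1$. Integrating this bound, and using Cauchy–Schwarz with Lemma 6, we obtain for a fixed large $t_0$
$$\sum_{t=t_0}^T\frac1t\,\mathbb E\Big[\sqrt{e_t/M_t}\,\mathbf 1_{\mathcal B_t}\Big]\le\sum_{t=t_0}^T\frac{1+C\sqrt{tJ_t}}t\le C\log T.\tag{8}$$

The rest of the proof uses Assumptions 1–3 only through (8), the bound $\|\nu^i_{jt}-f_{jt}\|\le C/t$, and $\beta<1$.

Let $\eta_t=\max_i\|\hat\theta_{it}-\theta\|+e_t^2+1/t$. Then $\mathbb E\eta_t\le Ce_t$, and almost surely $\eta_t\to0$ and $\sum_t\eta_t/t<\infty$. Fix $\alpha\in(\beta,1)$ and put
$$\Lambda_T=\frac1{e_T}\sum_{t}\min\{1,(t/T)^\alpha\}\frac{\eta_t}t .$$
Let $V^T$ be the function on $[1,2]$ that linearly interpolates $V^T(t/T)=((\hat\theta_{it}-\theta)/e_T)_i$. We measure the behavior in the window $T\le t<2T$ by
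$$K_T=\Lambda_T+\|V^T\|_{C^{1/4}}+\frac1T\sum_{t=T}^{2T-1}\sqrt{e_t/M_t}\,\mathbf 1_{\mathcal B_t}+\sum_{i,b}\log\frac{1+X_{ib,2T}}{1+X_{ib,T}},$$
where $\|\cdot\|_{C^{1/4}}$ is the supremum norm plus the Hölder seminorm.

**Lemma 7.** *For a fixed large $k_0$, $\sum_{k=k_0}^{N}\mathbb EK_{2^k}\le CN$. Almost surely, $u(f_t)$ converges to the potential $u^\infty$ of an equilibrium, and*
$$\sum_{t\ge T}G(f_t)/t\le Ce_T\Lambda_T+o(e_T).\tag{9}$$

*Proof:* Regular variation and $0<\beta<\alpha$ give $\mathbb E\Lambda_T\le C$. By (7), the Gaussian process $V^T$ satisfies $\mathbb E\|V^T(\tau)-V^T(\tau')\|^2\le C|\tau-\tau'|$, and $\mathbb E\|V^T(1)\|^2\le C$. Kolmogorov's criterion bounds its expected Hölder norm uniformly in $T$. The third term of $K_T$ is controlled by (8), and the fourth telescopes. This proves the first claim.

On $\mathcal B_t$, every chosen action satisfies $R_{i,a_{it}}(f_t)\le C\eta_t$. Since $f_{t+1}=f_t+(\Psi(a_t)-f_t)/t$, the multilinear expansion used in [3] gives
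$$u(f_{t+1})-u(f_t)=\big(G(f_t)+O(\eta_t)\big)/t.\tag{10}$$
So $u(f_t)$ converges and $\sum G(f_t)/t<\infty$. In particular, some limit point of $f_t$ is an equilibrium.

Let $D_t=\max\{u^\infty-u(f_t),0\}$. By Lemma 4 and (10), eventually $D_{t+1}\le(1-\alpha/t)D_t+C\eta_t/t$. Therefore
$$D_T\le O(T^{-\alpha})+C\sum_{t<T}(t/T)^\alpha\eta_t/t,$$
where the constant in the first term may depend on the sample path. Summing (10) over $t\ge T$ gives (9). ∎

The last lemma is deterministic. Fix a sample path on which the almost sure statements above hold.

**Lemma 8.** *Suppose that $T\to\infty$ along a sequence on which $K_T$ is bounded. Then some limit point of $(f_t)$ is a flat equilibrium. Moreover, along a subsequence, the fraction of rounds $t\in[T,2T)$ with $u(a_t)\ne u^\infty$ tends to zero.*

*Proof:* Constants may now depend on the bound for $K_T$. In the window, $\eta_t\le Ce_T$. By (9), $\hat G_t:=1+G(f_t)/e_T$ has bounded average over the window. By (10), $|u(f_t)-u(f_T)|\le Ce_T$.

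*Step 1: rescaling.* Define
$$\Pi(x)=\frac1{e_T}\sum_{a}\big(u(a)-u(f_T)\big)\prod_ix_{ia_i},\qquad x_t=\frac{X_t}T,\qquad\psi_t=\Pi(x_t),\qquad g_t=\nabla\Pi(x_t).$$
With $\tau_t=(t-1)/T$, we have
$$\psi_t=\tau_t^n\,\frac{u(f_t)-u(f_T)}{e_T},\qquad g_{ib,t}=\tau_t^{n-1}\,\frac{u(b,f_{-it})-u(f_T)}{e_T}.$$
Hence $|\psi_t|\le C$ and $-C(1+R_{ib}(f_t)/e_T)\le g_{ib,t}\le C\hat G_t$. Since $Te_T\to\infty$,
$$\psi_{t+1}-\psi_t=\big(\langle g_t,\Psi(a_t)\rangle+o(1)\big)/T,\qquad g_{ia_{it},t}\ge-C.\tag{11}$$

For a seldom played action, $g_{ib,t}$ may be very negative. We therefore measure each count on its own scale:
$$\lambda_{ib}=(1+X_{ib,T})/T,\qquad y_{ib,t}=x_{ib,t}/\lambda_{ib},\qquad\gamma_{ib,t}=\lambda_{ib}\,g_{ib,t}.$$
Then $\psi_t=Q_T(y_t)$ and $\gamma_t=\nabla Q_T(y_t)$ for a polynomial $Q_T$ of degree at most $n$. The coordinates of $y_t$ are nondecreasing, and the last term of $K_T$ bounds them. Also $\lambda_{ib}\le\min\{1,\,1/T+2f_{ib,t}\}$, so $\lambda_{ib}R_{ib}(f_t)\le Ce_T\hat G_t$. It follows that
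$$\|\gamma_t\|\le C\hat G_t,\qquad\gamma_{ib,t}\le C\lambda_{ib}\hat G_t.\tag{12}$$

*Step 2: limits.* View these sequences as functions of $\tau\in[1,2]$ through $t=\lfloor\tau T\rfloor$. Pass to a subsequence along which the following hold.

- $\lambda\to\bar\lambda$, and $x_t\to x(\tau)$ and $V^T\to V$ uniformly.
- $y_t\to y(\tau)$ and $\psi_t\to\psi(\tau)$ pointwise. Helly's theorem applies because $\psi_t+C\tau_t$ is nondecreasing by (11). Both limits are differentiable almost everywhere.
- The empirical distribution of $(t/T,a_t,\gamma_t)$ over the window converges weakly to a measure $\mathfrak m=d\tau\,\mathfrak m_\tau$. Tightness, and integrability of $\gamma$ under $\mathfrak m$, follow from (12).

By (9), each $\sigma(\tau)=x(\tau)/\tau$ is an equilibrium. It is a limit point of $(f_t)$ and has potential $u^\infty$. For almost every $\tau$,
$$\dot x(\tau)=\int\Psi(a)\,d\mathfrak m_\tau.\tag{13}$$

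Call $(i,b)$ *frequent* if $\bar\lambda_{ib}>0$, and *rare* otherwise. Frequent actions lie in the support of every $\sigma(\tau)$. Rare actions have $x_{ib}\equiv0$, since $y$ is bounded, so they are almost surely not played under $\mathfrak m$. By (12), they also satisfy $\gamma_{ib}\le0$ almost surely. Define $g_{ib}=\gamma_{ib}/\bar\lambda_{ib}$ for frequent actions and $g_{ib}=0$ for rare ones. Since $\dot y\ge0$,
$$\langle\gamma,\dot y(\tau)\rangle\le\langle g,\dot x(\tau)\rangle\qquad\mathfrak m\text{-almost surely}.\tag{14}$$
Sum (11) over any subinterval. The terms are bounded below, so Fatou's lemma for weak convergence applies. Differentiating the resulting inequality gives, for almost every $\tau$,
$$\dot\psi(\tau)\ge\int\langle g,\Psi(a)\rangle\,d\mathfrak m_\tau.\tag{15}$$

*Step 3: a chain rule.* We claim that
$$\dot\psi(\tau)=\langle\gamma,\dot y(\tau)\rangle\qquad\mathfrak m\text{-almost surely}.\tag{16}$$
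Fix an open ball $O$ with rational center $\gamma^0$ and rational radius $\varepsilon$. Let $E$ be the set of continuity points $\tau$ of $(y,\psi)$ such that $(\tau,a,\gamma)\in\operatorname{supp}\mathfrak m$ for some $a$ and some $\gamma\in O$. For each $\tau\in E$ there are rounds $t=t(T)$ with $t/T\to\tau$ and $\gamma_t\in O$ for all large $T$. By monotonicity, $(y_t,\psi_t)\to(y(\tau),\psi(\tau))$ along these rounds.

Let $\tau$ be a density point of $E$ at which $y$ and $\psi$ are differentiable, and let $N$ be the constant of Lemma 5. For small $s>0$, choose points $\tau^j=\tau+js+o(s)$ of $E$, for $j=0,\dots,N$. All $y(\tau^j)$ lie in the open ball about $y(\tau)$ of radius $\varrho=Ns(\|\dot y(\tau)\|+1)$.

Apply Lemma 5 to $Q_T-\langle\gamma^0,\cdot\rangle$ at the $N+1$ corresponding points $y_t$. Two of its values differ by at most $\varepsilon\varrho$. Letting $T\to\infty$, the same is true of the values of $\psi-\langle\gamma^0,y\rangle$ at two of the $\tau^j$. Letting $s\to0$ gives
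$$|\dot\psi(\tau)-\langle\gamma^0,\dot y(\tau)\rangle|\le\varepsilon N(\|\dot y(\tau)\|+1).$$
This holds for almost every $\tau\in E$, and there are countably many balls $O$. Shrinking $O$ to $\gamma$ proves (16).

*Step 4: the velocity is pure.* Put
$$\zeta_{ib}(\tau)=\tau^{n-1}\big\langle\nabla_\vartheta u_i(b,\sigma_{-i}(\tau),\theta),V_i(\tau)\big\rangle.$$
By (5) and Taylor's formula, $\tau_t^{n-1}U_i^t(b,f_t,\hat\theta_{it})/e_T$ equals $g_{ib,t}+\zeta_{ib}(t/T)+o(1)$, up to a term independent of $b$. Replacing $f_t$ by $\nu_t^i$ changes it by $o(1)$. So for $b\ne a_{it}$,
$$(g_t+\zeta)_{ia_{it}}-(g_t+\zeta)_{ib}\ge\tau_t^{n-1}M_t/e_T-o(1).$$
By the third term of $K_T$, the fraction of rounds with $M_t\le\varepsilon e_T$ is at most $C\sqrt\varepsilon$. Pass to the limit and let $\varepsilon\to0$. We find that, $\mathfrak m$-almost surely, $a_i$ is the *unique* maximizer of $(g+\zeta)_{ib}$ among the frequent actions of agent $i$.

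Each $\dot x_i$ is a distribution on frequent actions. Hence $\langle g+\zeta,\Psi(a)-\dot x\rangle\ge0$, with equality only if $\dot x=\Psi(a)$. On the other hand, $\zeta$ depends only on $\tau$, so (13)–(16) give
$$\int\langle g+\zeta,\Psi(a)-\dot x\rangle\,d\mathfrak m_\tau=\int\langle g,\Psi(a)\rangle\,d\mathfrak m_\tau-\int\langle g,\dot x\rangle\,d\mathfrak m_\tau\le\dot\psi-\dot\psi=0.$$
Therefore $\dot x(\tau)=\Psi(a)$ almost surely under $\mathfrak m$.

*Step 5: flatness.* Fix a profile $a$ and a polynomial $F$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus, for almost every $\tau$ with $\dot x(\tau)=\Psi(a)$ and $F(x(\tau))=0$, the derivative of $F$ in direction $\Psi(a)$ also vanishes at $x(\tau)$. Repeating the argument for higher derivatives shows that $F$ vanishes on the whole line $x(\tau)+s\Psi(a)$.

Apply this to the homogeneous multilinear forms that extend $u-u^\infty$ and $u(b,\cdot)-u(b',\cdot)$. Divide the points of the line by $\tau+s$ and let $s$ range over $[0,\infty)$. We obtain the segment from $\sigma(\tau)$ to $\Psi(a)$, whose endpoint is included by continuity. So, $\mathfrak m$-almost surely, $u(a)=u^\infty$ and $\sigma(\tau)$ is flat with profile $a$. Both claims follow. ∎

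*Proof of Theorem 1:* By Lemma 7 and Fatou's lemma, $\liminf_kK_{2^k}<\infty$ almost surely. By Lemma 8, $(f_t)$ has a flat limit point. If $\Gamma$ is untied, this point is a strict equilibrium $a^*$.

Choose a ball about $\Psi(a^*)$ on which each $a_i^*$ beats every other action by a fixed positive amount. Since $\eta_t\to0$, at any sufficiently late round with $f_t$ in this ball the agents play $a^*$. Then $f_{t+1}$ lies in the ball as well. Induction proves (i).

For (ii), let $\phi_k$ be the fraction of rounds in $[2^k,2^{k+1})$ with $u(a_t)\ne u^\infty$. For each constant $K$, Lemma 8 implies that $\phi_k\mathbf 1\{K_{2^k}\le K\}\to0$ almost surely. Bounded convergence, Markov's inequality and Lemma 7 give
$$\limsup_{N\to\infty}\frac1N\sum_{k\le N}\mathbb E\phi_k\le C/K.$$
Let $K\to\infty$. ∎

## Appendix C. Proof of Corollary 1

The counts $X_{t+1}$ determine the histograms used by agent $n$ in round $t$. Together with $W_t$, they determine $a_{nt}$ unless that agent is indifferent. Subtracting this action gives the histograms used by agent $n-1$, and so on.

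There are finitely many possible histograms, so by Lemma 2 indifference has probability zero on $\mathcal B_t$. Fano's inequality gives $H(a_t\mid X_{t+1},W_t)\le Ct^{-2}$, and (6) yields the bound of Lemma 6. Hence (8) holds. Since $\|\nu^i_{jt}-f_{jt}\|\le C/t$ and $\beta<1$, the rest of Appendix B applies unchanged. ∎

## Appendix D. Proof of Theorem 2

The function $z$ is injective, which gives Assumption 2. Its values differ by at most $265$, while all entries of $A$ are multiples of $10^{-3}$. So there are no ties when $0<\theta<10^{-6}$.

Let $\omega_{it}=(t-1)\hat\theta_{it}$, and consider the event
$$0<\omega_{i,t+1}-\omega_{it}<2\theta\qquad\text{for }i=1,2\text{ and all }t\ge1.\tag{17}$$

**Lemma 9.** *On the event (17), both agents play triples with clock $(-1)^t$ in every round $t\ge2$.*

*Proof:* Call the following sequence of request–reply pairs a *block*:
$$(1,0),\ (1,1),\ (2,1),\ (3,2),\ (4,3).$$
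Let $\Delta_{1t}=\omega_{1t}-\epsilon\,\#\{s<t:l_{2s}=3\}$, and define $\Delta_{2t}$ symmetrically. We prove three statements together by induction:

- the clocks are as claimed;
- each of the sequences $(k_{1t},l_{2t})$ and $(k_{2t},l_{1t})$ consists of blocks and idle pairs $(0,0)$;
- $|\Delta_{it}|\le\epsilon$.

Multiply agent 1's expected payoffs in round $t$ by $t-1$. Up to a common constant, the triple $a=(\chi,k,l)$ scores
$$\chi\Big(\tfrac12-\sum\chi_{2s}\Big)+\Big[v'_k+\sum B(k,l_{2s})\Big]+\Big[v''_l+\sum B(k_{2s},l)\Big]+\Delta_{1t}z(a)-\epsilon\mathbf 1\{l=3\}\sum z(a_{2s}),\tag{18}$$
where the sums run over $2\le s<t$. The formula for agent 2 is symmetric. The action $o$ scores at most $-10$, which is less than the score of $(1,0,0)$, so it is not chosen.

Since (18) is additive, $\chi$, $k$ and $l$ are chosen separately. Both $z'$ and $z''$ sum to zero over a block, and $0\le\sum z(a_{2s})\le144$. The last two terms of (18) therefore change any comparison within one component by less than $1$. The first term is $(-1)^t\chi/2$, so the clock is $(-1)^t$.

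Now follow one request–reply sequence. The requester's first bracket and the replier's second bracket take these values:

| Rounds of the block completed | Scores of $k=0,\dots,4$ | Scores of $l=0,\dots,3$ |
|---|---|---|
| 0 or 5 | $0,0,-1,-4,-1$ | $0,-1,-1,-1$ |
| 1 | $0,0,-1,-4,-1$ | $0,1,-1,-5$ |
| 2 | $0,2,3,2,-15$ | $0,3,-1,-9$ |
| 3 | $0,4,7,8,-29$ | $0,7,8,-26$ |
| 4 | $0,4,16,-47,17$ | $0,13,-47,17$ |

Idle pairs leave them unchanged. The prescribed choice always leads by at least $1$, except between $k=0$ and $k=1$ in the first two rows. There the sign of the requester's $\Delta$ decides. A block can start only if $\Delta\ge0$, and must start if $\Delta>0$. By (17), $\Delta>0$ in the next round, so the block runs to completion.

A block that starts at $t=2$ or after an idle round starts with $0\le\Delta<2\theta$. During the block $0\le\Delta<10\theta$, and just after it $-\epsilon<\Delta<12\theta-\epsilon<0$. The next round is thus idle, and $\Delta$ rises in steps smaller than $2\theta$ until another block starts. So $|\Delta|\le\epsilon$ throughout, which closes the induction. ∎

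*Proof of Theorem 2:* On the event (17), in every round $t\ge2$ either agent gains at least $2-200(\epsilon+\theta)>1$ by reversing its clock. In the first round it gains more than $10$ by playing $(1,0,0)$.

If the agents know $\theta$, the increments in (17) equal $\theta$. If they average their $t-1$ past signals, the increments are the signals themselves. In both cases (17) holds surely.

For Gaussian signals, suppose first that $W_{i0}=0$. Then
$$\omega_{i,t+1}-\omega_{it}-\theta=\frac{t\,(W_{i,t+1}-W_{it})}{P_{t+1}}+\Big(\frac t{P_{t+1}}-\frac{t-1}{P_t}\Big)W_{it}$$
is centered Gaussian with variance $O(te_t^2)=o(1/\log t)$. The probabilities that these variables exceed $\theta/2$ in absolute value are therefore summable, and each is less than one. Šidák's inequality [20] states that $\Pr(\bigcap_j\{|Z_j|\le c_j\})\ge\prod_j\Pr(|Z_j|\le c_j)$ for centered jointly Gaussian variables. Hence (17) has positive probability. Changing $W_{i0}$ amounts to shifting $\xi_{i1}$, which preserves events of positive probability. ∎

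## References

[1] C. Eksin and A. Ribeiro, "Distributed fictitious play for optimal behavior of multi-agent systems with incomplete information," arXiv:1602.02066, 2016.

[2] D. Fudenberg and D. Kreps, "Learning mixed equilibria," *Games Econ. Behav.*, vol. 5, 1993.

[3] D. Monderer and L. Shapley, "Fictitious play property for games with identical interests," *J. Econ. Theory*, vol. 68, 1996.

[4] D. Leslie and E. Collins, "Generalised weakened fictitious play," *Games Econ. Behav.*, vol. 56, 2006.

[5] B. Swenson, S. Kar, J. Xavier, and D. Leslie, "Robustness properties in fictitious-play-type algorithms," arXiv:1609.08830, 2016.

[6] J. Marden, G. Arslan, and J. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[7] B. Swenson, C. Eksin, S. Kar, and A. Ribeiro, "Distributed inertial best-response dynamics," *IEEE Trans. Autom. Control*, vol. 63, 2018.

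[8] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079, 2021.

[9] U. Berger, "Brown's original fictitious play," *J. Econ. Theory*, vol. 135, 2007.

[10] B. Swenson, R. Murray, and S. Kar, "On best-response dynamics in potential games," arXiv:1707.06465, 2017.

[11] B. Swenson and H. V. Poor, "Smooth fictitious play in $N\times2$ potential games," arXiv:1912.00251, 2019.

[12] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[13] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[14] L. Devroye, G. Lugosi, and G. Neu, "Prediction by random-walk perturbation," in *Proc. COLT*, 2013.

[15] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983. See also Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004, Ch. 1.

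[16] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

[17] S. Schechtman, "The gradient's limit of a definable family of functions admits a variational stratification," arXiv:2402.08272, 2024.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] A. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inform. Control*, vol. 2, 1959.

[20] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.
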